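\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dv}{div}

\title{Unconstrained Convexification and Sharp Error Rates\\ for Forecasting Regular Solutions of Mean Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The forecasting problem for a second order mean field game asks for the value function $u$ and the density $m$ on $(0,T)$, given both at $t=0$ with an $L_2$ error $\delta$. Assuming a known bound on $|\nabla u|$ and $|m|$, we construct a Carleman weighted functional which, for all small $\delta$, is strongly convex on an entire Hilbert space with condition number at most $3$. Gradient descent reaches our error bounds in $O(\ln(1/\delta))$ steps from any fixed starting point. Under H\"older continuity assumptions on the solution and the Hamiltonian, a second functional of the same kind gives the error $\delta^{1-t/T-o(1)}$ at time $t$. For a quadratic Hamiltonian with a constant coefficient, and with a known bound on $|u|$ in place of the H\"older assumptions, one functional gives the error $O(\delta^{1-t/T}(\ln(1/\delta))^{-t/(2T)})$. Explicit solutions show that, in the worst case, no method can improve the exponent $1-t/T$ or, along a sequence of noise levels, the last rate.
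\end{abstract}

\section{Introduction}

Mean field games, introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC}, describe large populations of rational agents. Klibanov, McGoff and Truong \cite{KMT} proposed to forecast public sentiments by solving the Mean Field Games System (MFGS)
\begin{equation}\label{1.1}
\begin{gathered}
u_t+\Delta u-r(x,t)|\nabla u|^2/2+\int_\Omega K(x,y)m(y,t)\,dy=0,\\
m_t-\Delta m-\dv\big(r(x,t)m\nabla u\big)=0
\end{gathered}
\end{equation}
in $Q_T=\Omega\times(0,T)$, $\Omega\subset\mathbb R^n$, with zero Neumann conditions and with both $u(\cdot,0)$ and $m(\cdot,0)$ prescribed. This problem is nonlinear and ill-posed. Their method was later applied to COVID-19 discussion data \cite{Chen}.

The central result of \cite{KMT}, Theorem 5.1 there, states that a least squares functional with a Carleman Weight Function (CWF) and a Tikhonov term is strongly convex on any given ball, once the parameter $\lambda$ of the CWF is large. It leaves three issues open.
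\begin{enumerate}
\item The ball lies in $H^{k_n}(Q_T)$ with $k_n=[(n+1)/2]+4$. To keep gradient descent inside it, one assumes that the minimizer lies in a ball three times smaller.
\item The modulus of convexity in the norm of that space is less than $1$, while the Lipschitz constant of the gradient is unbounded as $\lambda\to\infty$. So the guaranteed speed of descent deteriorates as the noise level $\delta$ tends to zero.
\item The best attainable accuracy is not identified. Klibanov, Li and Liu \cite[Theorem 5.1]{KLL} proved H\"older stability with an unspecified exponent in $(0,1/6)$. Theorem 6.1 of \cite{KMT} states the rate $\sqrt\delta$ on $Q_{\gamma T}$ for every $\gamma\in(0,1)$, but this cannot hold for $\gamma>1/2$; see Remark \ref{r9.2}.
\end{enumerate}
We address all three by changing the functional. The property we aim for is the following.

\begin{definition}\label{d1.1}
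A Fr\'echet differentiable functional $J$ on a Hilbert space $X$ with scalar product $[\cdot,\cdot]$ is \emph{well conditioned} if its gradient satisfies
\begin{equation}\label{1.2}
\|J'(w+h)-J'(w)-h\|_X\le\tfrac12\|h\|_X\qquad\text{for all }w,h\in X.
\end{equation}
\end{definition}

Integrating \eqref{1.2} along a segment gives
\begin{equation}\label{1.3}
\tfrac14\|h\|_X^2\le J(w+h)-J(w)-[J'(w),h]\le\tfrac34\|h\|_X^2 .
\end{equation}
Thus such a functional is strongly convex on all of $X$, with condition number at most $3$.

Our results concern a bounded Lipschitz domain of any dimension, a solution with a known bound on $|(\nabla u,m)|$, and a sufficiently small $L_2$ error $\delta$ in the data.
\begin{itemize}
\item We construct a well conditioned functional on a weighted energy space (Theorem \ref{t5.1}). The Hamiltonian $H(x,t,\nabla u,m)$ may be any function that is $C^2$ in $(\nabla u,m)$ and measurable in $(x,t)$, with local bounds uniform in $(x,t)$. For \eqref{1.1}, $r\in L_\infty$ is enough. The minimizer is H\"older accurate at each $t<T$ (Theorem \ref{t6.2}).
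\item Suppose also that $\nabla u$ and $m$ are H\"older continuous and that $H_p$ is H\"older continuous in $t$, as they are in the setting of \cite{KMT}. Then a second well conditioned functional, built from the output of the first, gives the error $\delta^{1-t/T-o(1)}$ (Theorem \ref{t6.3}). Each minimization takes $O(\ln(1/\delta))$ gradient steps from any fixed starting point (Theorem \ref{t7.1}).
\item For \eqref{1.1} with a constant $r\ne0$ and a known bound on $|u|$, one well conditioned functional gives the error $O(\delta^{1-t/T}(\ln(1/\delta))^{-t/(2T)})$ at all $t\in[0,T]$ (Theorem \ref{t8.1}).
\item For $r\equiv-1$ and $K\equiv1$ on a cube, no method has a better worst case exponent than $1-t/T$. Along a sequence $\delta\to0$, none beats the last rate by more than a constant factor (Theorem \ref{t9.1}).
\end{itemize}

Convexification originates in \cite{KI,K97}. It was developed for quasilinear Cauchy problems in \cite{BKK}, for parabolic equations with reversed time in \cite{KY}, and for the retrospective problem for the MFGS in \cite{KLY}. Carleman estimates were brought to mean field games in \cite{KA}. Our CWF goes back to Murray and Protter \cite{MP}; see also \cite{Y}, and \cite{LY} for its use with the MFGS. The closest algorithms are the Carleman fixed point and Newton iterations of \cite{BBE,N,ALNK}, which solve one weighted linear problem per step for other inverse problems. We borrow from that line of work the truncation of the nonlinearity and the linearization at a previous approximation. Taking the flux as an unknown is familiar from \cite{BB}, and adapting the scalar product to the equation is the idea of Sobolev gradients \cite{Neu}.

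For the backward heat equation, the exponent $1-t/T$ and its logarithmic refinements are classical \cite{P,TS}. Logarithmic convexity extends to a drift which is a gradient; see, e.g., \cite{CMY}. The drift $r\nabla u$ in \eqref{1.1} is in general not a gradient, and it depends on time. The usual way to absorb such a term is to make the logarithm of the CWF strongly curved, and this lowers the exponent. Our main tool, Theorem \ref{t3.3}, is a Carleman estimate that tolerates a large drift with arbitrarily small relative curvature, provided that the drift oscillates little over short times.

Section 2 lists the assumptions, and section 3 proves the Carleman estimates. The functional is defined in section 4 and shown to be well conditioned in section 5. Sections 6 and 7 treat accuracy and gradient descent. Section 8 deals with constant $r$, and section 9 gives the lower bounds.

\section{Statement of the Problem}

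Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain and $Q_t=\Omega\times(0,t)$. We write $\|\cdot\|$ for the norm of $L_2(Q_T)$, and $\|\cdot\|_\Omega$ and $(\cdot,\cdot)$ for the norm and scalar product of $L_2(\Omega)$. As usual, $\|u\|_{H^{1,0}(Q_t)}^2=\int_{Q_t}(|\nabla u|^2+u^2)$.

Let $A=-\Delta$ be the Neumann Laplacian, that is, the self-adjoint operator of the form $\|\nabla u\|_\Omega^2$ on $H^1(\Omega)$. The same letter denotes its extension $H^1(\Omega)\to H^1(\Omega)'$. Put
\[
U=H^1(0,T;L_2(\Omega))\cap L_2(0,T;D(A)),\qquad
W=H^1(0,T;H^1(\Omega)')\cap L_2(0,T;H^1(\Omega)).
\]
We use the following standard facts \cite{LM}. The embeddings $U\subset C([0,T];H^1(\Omega))$ and $W\subset C([0,T];L_2(\Omega))$ are continuous. In $U$ one has $\frac d{dt}\|\nabla u\|_\Omega^2=2(u_t,Au)$, and in $W$ the product rule holds for $\frac d{dt}(m_1,m_2)$. The map $m\mapsto(m_t+Am,m(0))$ is an isomorphism of $W$ onto $L_2(0,T;H^1(\Omega)')\times L_2(\Omega)$.

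For $m\in W$ and $g\in L_2(Q_T)^n$, the equation $m_t-\Delta m=\dv g$ always means
\begin{equation}\label{2.1}
\langle m_t,\psi\rangle+(\nabla m+g,\nabla\psi)=0\quad\text{for all }\psi\in H^1(\Omega)\text{ and a.e. }t.
\end{equation}
This includes the condition that no agents cross the boundary. With $\mathcal Km=\int_\Omega K(\cdot,y)m(y,\cdot)\,dy$, we consider the system
\begin{equation}\label{2.2}
u_t+\Delta u+\mathcal Km=H(x,t,\nabla u,m),\qquad m_t-\Delta m=\dv G(x,t,\nabla u,m).
\end{equation}
Write $z=(p,m)\in\mathbb R^{n+1}$ and $N=(H,G)$. In a game $G=mH_p$, but we do not need this relation. System \eqref{1.1} corresponds to $H=r|p|^2/2$ and $G=rmp$.

Numbers $M,R\ge1$ are given. Derivatives are measured in operator norms. We always assume (A). Assumption (B) is needed for error estimates, and (C) only where stated.
\begin{itemize}
\item[(A)] The function $N$ is Borel on $\Omega\times[0,T]\times\mathbb R^{n+1}$ and $C^2$ in $z$, with $|D_z^kN|\le M$ for $|z|\le3R$ and $k=0,1,2$. Also $|\Omega|\,\|K\|_{L_\infty}\le M$, so that $\mathcal K$ has norm at most $M$ in $L_2(\Omega)$ and in $L_\infty(\Omega)$.
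\item[(B)] System \eqref{2.2} has a solution $(u^*,m^*)\in U\times W$ such that $z^*=(\nabla u^*,m^*)$ satisfies $|z^*|\le R$. The data $u_0,m_0\in L_2(\Omega)$ satisfy
\[
\|u_0-u^*(0)\|_\Omega^2+\|m_0-m^*(0)\|_\Omega^2\le\delta^2 .
\]
\item[(C)] For a given $\sigma\in(0,1]$, all $x,x'\in\Omega$, all $t,t'\in[0,T]$ and all $|z|\le R$,
\[
|z^*(x,t)-z^*(x',t')|\le M(|x-x'|+|t-t'|)^\sigma,\qquad
|H_p(x,t,z)-H_p(x,t',z)|\le M|t-t'|^\sigma .
\]
\end{itemize}
In \cite{KMT} one has $r\in C^1(\overline Q_T)$ and $u^*,m^*\in C^3(\overline Q_T)$, and the error is measured in $H^2(\Omega)$. After a change of constants, these hypotheses imply (A)--(C) with $\sigma=1$.

\medskip\noindent
\textbf{Forecasting Problem.} Given $u_0$, $m_0$ and $\delta$, approximate $u^*(t)$ and $m^*(t)$ for $t>0$.
\medskip

Throughout, $\Lambda=\ln(1/\delta)$.

\section{Carleman Estimates}

For $\lambda\ge1$ and $\kappa>0$, define the CWF $\varphi$ and its rate of decay $\ell$ by
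\begin{equation}\label{3.1}
\varphi(t)=\exp\Big[\frac\lambda\kappa\big(e^{\kappa(T-t)}-1\big)\Big],\qquad
\ell(t)=-\frac{\varphi'(t)}{\varphi(t)}=\lambda e^{\kappa(T-t)} .
\end{equation}
Then $\varphi(T)=1$, $\ell\ge\lambda$, $\ell'=-\kappa\ell$ and $\varphi(t)\ge e^{\lambda(T-t)}$. For a bounded vector field $b$ and $u\in U$, put
\begin{equation}\label{3.2}
E_b(u)^2=\|\varphi(u_t+\Delta u-b\cdot\nabla u)\|^2+\ell(0)\varphi^2(0)\|u(0)\|_\Omega^2+\|\nabla u(T)\|_\Omega^2 .
\end{equation}
The first lemma collects standard computations; compare \cite{LY,Y}.

\begin{lemma}\label{l3.1}
Let $u\in U$ and $v=\varphi u$. Then
\begin{gather}
\|\varphi(u_t+\Delta u)\|^2=\|v_t\|^2+\|(A-\ell)v\|^2+\kappa\|\sqrt\ell\,v\|^2-\Big[\|\nabla v\|_\Omega^2-\ell\|v\|_\Omega^2\Big]_{t=0}^{t=T},\label{3.3}\\
\|v_t\|^2+\|(A-\ell)v\|^2+\lambda\|v(T)\|_\Omega^2\le E_0(u)^2,\label{3.4}\\
\|\nabla v\|_\Omega\le\sqrt\ell\,\|v\|_\Omega+\frac1{2\sqrt\lambda}\|(A-\ell)v\|_\Omega\quad\text{for a.e. }t.\label{3.5}
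\end{gather}
If $m$ and $g$ satisfy \eqref{2.1}, then for all $t\in[0,T]$
\begin{equation}\label{3.6}
\varphi^2(t)\|m(t)\|_\Omega^2+\int_{Q_t}\big(\lambda m^2+|\nabla m|^2\big)\varphi^2\le\varphi^2(0)\|m(0)\|_\Omega^2+\|\varphi g\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have $\varphi(u_t+\Delta u)=v_t-(A-\ell)v$ and
\[
2(v_t,(A-\ell)v)=\frac d{dt}\big(\|\nabla v\|_\Omega^2-\ell\|v\|_\Omega^2\big)-\kappa\ell\|v\|_\Omega^2 .
\]
This gives \eqref{3.3}. Adding the last two terms of \eqref{3.2} gives \eqref{3.4}. Estimate \eqref{3.5} follows from $\|\nabla v\|_\Omega^2=\ell\|v\|_\Omega^2+((A-\ell)v,v)$. Finally, by \eqref{2.1},
\[
\frac d{dt}\big(\varphi^2\|m\|_\Omega^2\big)=-2\varphi^2\big(\ell\|m\|_\Omega^2+\|\nabla m\|_\Omega^2+(g,\nabla m)\big)
\le\varphi^2\big(\|g\|_\Omega^2-\lambda\|m\|_\Omega^2-\|\nabla m\|_\Omega^2\big),
\]
which proves \eqref{3.6}.
\end{proof}

For large $\lambda$, these estimates bound $\|\nabla v\|$ by about $\kappa^{-1/2}E_0(u)$. They therefore absorb a drift only when $\kappa$ is large. To reach small $\kappa$, we first treat a model operator with a perturbation of arbitrary size. Its unperturbed scalar case is an inequality of Tr\`eves type. The proof uses a Gaussian factor in the time frequency, a device which appears in a different form in \cite{Ta}.

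\begin{lemma}\label{l3.2}
Let $\mathcal A$ be a self-adjoint operator in a complex Hilbert space $\mathcal H$ with norm $|\cdot|$. Let $V$ be a bounded operator in $\mathcal H$ of norm at most $\beta$, and let $I=(s_1,s_2)$ be a bounded interval. If $v\in H^1(I;\mathcal H)\cap L_2(I;D(\mathcal A))$ and $f=v'-sv-\mathcal Av-Vv$, then
\[
\|v\|_{L_2(I;\mathcal H)}\le e^{1+\beta^2}\Big(\|f\|_{L_2(I;\mathcal H)}+\big(|v(s_1)|^2+|v(s_2)|^2\big)^{1/2}\Big).
\]
\end{lemma}

\begin{proof}
Let $\hat v(\xi)=(2\pi)^{-1/2}\int_Ie^{-i\xi s}v(s)\,ds$, and define $\hat f$ in the same way. The function $\hat v$ is smooth and bounded, with values in $D(\mathcal A)$. Integration by parts gives
\[
\hat v'=\xi\hat v+i(\mathcal A+V)\hat v+i\hat f-i(2\pi)^{-1/2}\big[e^{-i\xi s}v(s)\big]_{s_1}^{s_2}.
\]
Put $a(\xi)=|\hat v(\xi)|$ and $e_0=(2\pi)^{-1/2}(|v(s_1)|+|v(s_2)|)$. The function $a$ is Lipschitz, and $\operatorname{Re}(i\mathcal A\hat v,\hat v)_{\mathcal H}=0$. Hence
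\[
|a'-\xi a|\le\beta a+|\hat f|+e_0\quad\text{a.e.}
\]
Let $\xi\ge0$. Integrate the resulting lower bound for $(ae^{-\xi^2/2+\beta\xi})'$ from $\xi$ to $\infty$. Since $a$ is bounded and $-h^2/2+(\beta+1)h\le1+\beta^2$, we get
\begin{align*}
a(\xi)&\le\int_0^\infty e^{-\xi h-h^2/2+\beta h}\big(|\hat f(\xi+h)|+e_0\big)\,dh\\
&\le e^{1+\beta^2}\Big(\int_0^\infty e^{-h}|\hat f(\xi+h)|\,dh+\frac{e_0}{1+\xi}\Big).
\end{align*}
By Minkowski's inequality, $\|a\|_{L_2(0,\infty)}\le e^{1+\beta^2}(\|\hat f\|_{L_2(0,\infty;\mathcal H)}+e_0)$. The substitution $\xi\to-\xi$ gives the same bound on $(-\infty,0)$. Combine the two bounds, apply Plancherel's theorem, and use $2e_0^2\le|v(s_1)|^2+|v(s_2)|^2$.
\end{proof}

For a Borel vector field $b$ on $\Omega\times[0,T]$, denote
\begin{equation}\label{3.7}
\Gamma=\frac{20}{\sqrt\kappa}\,e^{4M^2/\kappa},\qquad
\omega=\sup\big\{|b(x,t)-b(x,t')|:\ x\in\Omega,\ |t-t'|\le\lambda^{-1/3}\big\}.
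\end{equation}

\begin{theorem}[a Carleman estimate for every $\kappa>0$]\label{t3.3}
There is a number $C_1=C_1(M,T)\ge1$ with the following property. Let $\kappa>0$, $|b|\le M$, $\Gamma\omega\le1$ and $\lambda\ge\exp[C_1(\kappa+1/\kappa)]$. Then for all $u\in U$
\begin{equation}\label{3.8}
\|\varphi\nabla u\|+\|\sqrt\ell\,\varphi u\|\le\Gamma E_b(u),\qquad E_0(u)\le(1+M\Gamma)E_b(u).
\end{equation}
\end{theorem}

\begin{proof}
Let $\Xi=\exp(\kappa+1/\kappa)\ge e^2$. Each of $\kappa^{\pm1}$, $\Gamma^{\pm1}$, $M$ and $e^{\kappa T}$, and each absolute constant, is at most $\Xi^C$ with $C=C(M,T)$. In particular, for $\tau=\lambda^{-1/3}$ and large $C_1$ we have $\kappa\tau\le1/2$.

Put $v=\varphi u$, $Y=\|\sqrt\ell\,v\|$, $Z=Y+\|\nabla v\|$ and
\[
f=v_t-(A-\ell)v-b\cdot\nabla v .
\]
Then $\|f\|\le E_b$. By \eqref{3.4}, \eqref{3.5} and the triangle inequality,
\begin{equation}\label{3.9}
Z\le2Y+\frac{E_0}{2\sqrt\lambda},\qquad E_0\le E_b+MZ .
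\end{equation}
It is therefore enough to prove that $Z\le\Gamma E_b$.

\textbf{Step 1.} Localization in time. For integers $j\ge0$ with $(j-1)\tau<T$, let
\[
\psi_j(t)=\cos\frac{\pi(t-j\tau)}{2\tau}\ \text{ if }|t-j\tau|<\tau,\qquad\psi_j(t)=0\ \text{ otherwise}.
\]
On $[0,T]$ we have $\sum\psi_j^2=1$, and $\sum(\psi_j')^2\le4/\tau^2$ a.e. Set
\[
I_j=\{t\in(0,T):|t-j\tau|<\tau\},\quad t_j=\min(j\tau,T),\quad\ell_j=\ell(t_j),\quad\mu_j=\kappa\ell_j,
\]
and let $b_j=b(\cdot,t_j)$ and $v_j=\psi_jv$. On $\overline I_j$ we have $|t-t_j|\le\tau$ and $\ell_j/2\le\ell\le2\ell_j$.

Let $\Pi_j$ be the spectral projection of $A$ onto $[0,4\ell_j]$. The operator $V_j=b_j\cdot\nabla\Pi_j$ has norm at most $2M\sqrt{\ell_j}$ in $L_2(\Omega)$. Define
\[
P_j=\partial_t-\mu_j(t-t_j)-(A-\ell_j)-V_j .
\]
In the variable $s=\sqrt{\mu_j}\,(t-t_j)$, the operator $\mu_j^{-1/2}P_j$ has the form considered in Lemma \ref{l3.2}, with $\beta=2M/\sqrt\kappa$. The function $v_j$ vanishes at each endpoint of $I_j$ other than $0$ and $T$. Returning to the variable $t$, we find
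\[
\sqrt{\mu_j}\,\|v_j\|\le e^{1+4M^2/\kappa}\big(\|P_jv_j\|+e_j\big),\qquad
e_j^2=\sqrt{\mu_j}\big(\|v_j(0)\|_\Omega^2+\|v_j(T)\|_\Omega^2\big).
\]
Since $\ell\le2\mu_j/\kappa$ on $I_j$ and $\sqrt2\,e<4$, it follows that
\begin{equation}\label{3.10}
\|\sqrt\ell\,v_j\|\le\frac\Gamma5\big(\|P_jv_j\|+e_j\big).
\end{equation}

\textbf{Step 2.} The error terms. A direct computation gives
\[
P_jv_j=\psi_jf+\psi_j'v+\big[\ell_j-\mu_j(t-t_j)-\ell\big]v_j+(b-b_j)\cdot\nabla v_j+b_j\cdot\nabla(1-\Pi_j)v_j .
\]
We estimate the five terms in the norm $(\sum_j\|\cdot\|^2)^{1/2}$.
\begin{itemize}
\item The first is at most $E_b$.
\item The second is at most $2\|v\|/\tau\le2\lambda^{-1/6}Y$.
\item By Taylor's formula, the bracket is bounded on $I_j$ by $\kappa^2\tau^2\ell(t)$. So the third term is at most $\kappa^2e^{\kappa T/2}\lambda^{-1/6}Y$.
\item The fourth is at most $\omega\|\nabla v\|$.
\item If $a>4\ell_j$ and $t\in I_j$, then $a-\ell\ge a/2$, whence $\sqrt a\le(a-\ell)/\sqrt\lambda$. By the spectral theorem and \eqref{3.4}, the fifth term is at most $M\lambda^{-1/2}E_0$.
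\end{itemize}
Next, $\sqrt{\mu_j}\le\sqrt{2\kappa/\lambda}\,\ell(t)$ on $\overline I_j$. Both $\ell(0)\|v(0)\|_\Omega^2$ and $\ell(T)\|v(T)\|_\Omega^2$ are at most $E_0^2$, by \eqref{3.2} and \eqref{3.4}. Hence $(\sum e_j^2)^{1/2}\le2(\kappa/\lambda)^{1/4}E_0$.

\textbf{Step 3.} Absorption. Square \eqref{3.10}, sum over $j$ and use Step 2:
\[
Y\le\frac\Gamma5\Big[E_b+\omega Z+\big(2+\kappa^2e^{\kappa T/2}\big)\lambda^{-1/6}Z+\big(M\lambda^{-1/2}+2(\kappa/\lambda)^{1/4}\big)E_0\Big].
\]
Together with \eqref{3.9} and $\Gamma\omega\le1$, this yields
\[
Z\le\big(\tfrac25+\Xi^C\lambda^{-1/6}\big)(\Gamma E_b+Z),\qquad C=C(M,T).
\]
For large $C_1$ the first factor is at most $1/2$, and then $Z\le\Gamma E_b$.
\end{proof}

\section{The Convexification Functional}

\subsection{The integrand}

Fix a smooth function $\zeta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $c_0=9(1+\max|\zeta'|+\max|\zeta''|)$. Let $F$ be a $C^2$ map between Euclidean spaces such that, for some $S,L>0$,
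\begin{equation}\label{4.1}
|F|\le S,\qquad|DF|\le L,\qquad|D^2F|\le L^2/S .
\end{equation}
We measure the defect in the equation $y=F(z)$ by
\begin{equation}\label{4.2}
\Psi_F(y,z)=\tfrac12|y|^2-\zeta(|y|/d)\,y\cdot F(z)+\tfrac12|F(z)|^2,\qquad d=8c_0S .
\end{equation}

\begin{lemma}\label{l4.1}
We have $0\le\Psi_F\le|y|^2+S^2$, and $\Psi_F=\frac12|y-F(z)|^2$ when $|y|\le d$. At every point, the second derivative of $\Psi_F$ in a direction $(\dot y,\dot z)$ satisfies
\begin{equation}\label{4.3}
\Big|D^2\Psi_F[(\dot y,\dot z),(\dot y,\dot z)]-|\dot y|^2\Big|\le\tfrac14|\dot y|^2+(5c_0L)^2|\dot z|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The first two claims follow from the choice of $\zeta$. The map $\chi(y)=\zeta(|y|/d)y$ satisfies $|D^k\chi|\le c_0d^{1-k}$ for $k=0,1,2$. The difference in \eqref{4.3} equals
\[
-F\cdot D^2\chi[\dot y,\dot y]-2(D\chi\,\dot y)\cdot(DF\,\dot z)+(F-\chi)\cdot D^2F[\dot z,\dot z]+|DF\,\dot z|^2 .
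\]
Its modulus is at most $\frac18|\dot y|^2+2c_0L|\dot y||\dot z|+(2+8c_0^2)L^2|\dot z|^2$. Now use $2c_0L|\dot y||\dot z|\le\frac18|\dot y|^2+8c_0^2L^2|\dot z|^2$.
\end{proof}

\subsection{The functional}

Choose a Borel \emph{reference field} $z^0:\Omega\times[0,T]\to\mathbb R^{n+1}$ with $|z^0|\le R$, and a \emph{tolerance} $\eta\in(0,R]$. The choice $z^0=0$, $\eta=R$ uses nothing beyond the a priori bound. We suppress the arguments $(x,t)$ and put
\[
b=H_p(z^0),\qquad q=\lambda^{-1/4},\qquad\Theta=\operatorname{diag}(1,q,\dots,q)\in\mathbb R^{(n+1)\times(n+1)} .
\]
Let $X$ be the linear space of triples $w=(u,m,g)\in U\times W\times L_2(Q_T)^n$ satisfying \eqref{2.1}. Thus $u$, $m(0)$ and the flux $g$ are free variables. Define
\begin{equation}\label{4.4}
\|w\|_X^2=E_b(u)^2+q^2\big(\|\varphi g\|^2+\varphi^2(0)\|m(0)\|_\Omega^2\big).
\end{equation}
Let $N_0(z)=N(z^0)+D_zN(z^0)(z-z^0)$ be the linearization of $N$ at $z^0$. Set
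\begin{equation}\label{4.5}
\begin{gathered}
z(w)=(\nabla u,m),\qquad y(w)=\Theta\big[(u_t+\Delta u+\mathcal Km,\ g)-N_0(z(w))\big],\\
F(z)=\zeta(|z-z^0|/\eta)\,\Theta\big[N(z)-N_0(z)\big].
\end{gathered}
\end{equation}
If $|z(w)-z^0|\le\eta$, then the equation $y(w)=F(z(w))$ says exactly that $(u,m)$ solves \eqref{2.2} and $g=G(z(w))$.

On the support of $F$ we have $|z|\le3R$, so $|D_z^k(N-N_0)|\le M(2\eta)^{2-k}$ there for $k=0,1,2$. By the product rule, $F$ satisfies \eqref{4.1} for every $(x,t)$ with
\begin{equation}\label{4.6}
S=c_0M\eta^2,\qquad L=c_0M\eta .
\end{equation}
Our functional is
\begin{equation}\label{4.7}
\begin{split}
J(w)={}&\int_{Q_T}\Psi_F\big(y(w),z(w)\big)\varphi^2\,dxdt+\tfrac12\|\nabla u(T)\|_\Omega^2\\
&+\tfrac12\varphi^2(0)\Big(\ell(0)\|u(0)-u_0\|_\Omega^2+q^2\|m(0)-m_0\|_\Omega^2\Big).
\end{split}
\end{equation}
The term at $t=T$ is the only regularizing term.

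\medskip\noindent
\textbf{Minimization Problem.} Find the minimizer of $J$ over the whole space $X$.

\subsection{An informal explanation}

The Hessian of the usual integrand $\frac12|y-F(z)|^2$ contains the term $y\cdot D^2F$. This term is unbounded in $y$ even when $F$ is truncated, which is why proofs of convexity work on a ball in a strong norm. The cutoff of the cross term in \eqref{4.2} removes that growth and changes nothing near a solution. What remains is of size $L^2|\dot z|^2$, and Theorem \ref{t3.3} controls it when $\eta\Gamma$ is small. This can be arranged in two ways. A large $\kappa$ makes $\Gamma$ small and requires no good reference field. A good reference field permits a small $\eta$, and hence a small $\kappa$, which improves the accuracy.

\section{The Global Strong Convexity Property}

\begin{theorem}[the central result]\label{t5.1}
There is a number $C_2=C_2(M,T)\ge C_1$ with the following property. Assume \textup{(A)}, and let $u_0,m_0\in L_2(\Omega)$ be arbitrary. Let $\Gamma$ and $\omega$ be given by \eqref{3.7} with $b=H_p(z^0)$, and suppose that
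\begin{equation}\label{5.1}
\Gamma\omega\le1,\qquad20c_0^2M\eta\,\Gamma\le1,\qquad\lambda\ge\exp[C_2(\kappa+1/\kappa)].
\end{equation}
Then:
\begin{enumerate}
\item The space $X$ with the norm \eqref{4.4} is a Hilbert space.
\item The functional $J$ is well conditioned. Thus \eqref{1.2} and \eqref{1.3} hold for all $w,h\in X$.
\item The functional $J$ has exactly one critical point $w_{\min}$. It is the global minimizer, and $\|w-w_{\min}\|_X\le2\|J'(w)\|_X$ for all $w\in X$.
\end{enumerate}
The first two conditions in \eqref{5.1} hold for every $z^0$ and $\eta$ if $\kappa\ge\kappa_1:=(1200c_0^2MR)^2$.
\end{theorem}

\begin{proof}
If $\kappa\ge\kappa_1$, then $\Gamma\le60/\sqrt\kappa\le(20c_0^2MR)^{-1}$. Since $\omega\le2M$ and $\eta\le R$, this proves the last assertion. As in the proof of Theorem \ref{t3.3}, we can choose $C_2$ so that \eqref{5.1} implies
\begin{equation}\label{5.2}
q\le\Gamma,\qquad(2+\Gamma)Mq\le\tfrac1{20}.
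\end{equation}

\textbf{Step 1.} The space. By \eqref{3.4} and \eqref{3.8}, $E_b$ is an equivalent norm on $U$. Hence $w\mapsto(u,m(0),g)$ is an isomorphism of $X$ onto $U\times L_2(\Omega)\times L_2(Q_T)^n$, which proves part 1.

Let $h=(u,m,g)\in X$. By \eqref{3.6},
\[
\|\varphi m\|^2\le q^4\big(\|\varphi g\|^2+\varphi^2(0)\|m(0)\|_\Omega^2\big).
\]
Combining this with \eqref{3.8} and $q\le\Gamma$, we obtain
\begin{equation}\label{5.3}
\|\varphi m\|\le q\|h\|_X,\qquad\|\varphi z(h)\|\le\Gamma\|h\|_X .
\end{equation}

\textbf{Step 2.} The derivatives. The map $y:X\to L_2(Q_T)^{n+1}$ is continuous and affine. Denote its linear part by $\dot y$. The gradient of $\Psi_F$ has at most linear growth, and its Hessian is continuous in $(y,z)$ and bounded. These bounds are uniform in $(x,t)$. By dominated convergence, the directional derivative of $J$ at $w$ exists and is a bounded linear functional, which we write as $[J'(w),\cdot\,]$. For the same reason, $s\mapsto[J'(w+sh),k]$ is continuously differentiable, with derivative $\mathcal B_{w+sh}(h,k)$. Here $\mathcal B_w$ is the bounded symmetric bilinear form determined by
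\begin{gather*}
\mathcal B_w(h,h)=\int_{Q_T}D^2\Psi_F(y(w),z(w))\big[(\dot y(h),z(h)),(\dot y(h),z(h))\big]\varphi^2\,dxdt+\mathfrak b(h),\\
\mathfrak b(h)=\|\nabla u(T)\|_\Omega^2+\varphi^2(0)\big(\ell(0)\|u(0)\|_\Omega^2+q^2\|m(0)\|_\Omega^2\big).
\end{gather*}

\textbf{Step 3.} The estimate of the Hessian. Let $\|h\|_X=1$. Write $\dot y(h)=y_0+y_1$, where
\[
y_0=(u_t+\Delta u-b\cdot\nabla u,\ qg),\qquad
y_1=\big(\mathcal Km-H_m(z^0)m,\ -qD_zG(z^0)z(h)\big).
\]
By \eqref{4.4}, $\|\varphi y_0\|^2+\mathfrak b(h)=1$. By \eqref{5.2} and \eqref{5.3}, $\|\varphi y_1\|\le2Mq+qM\Gamma\le1/20$. Therefore
\[
\Big|\|\varphi\dot y(h)\|^2+\mathfrak b(h)-1\Big|\le\frac{41}{400},\qquad\|\varphi\dot y(h)\|\le\frac{21}{20}.
\]
Also $5c_0L\|\varphi z(h)\|\le5c_0^2M\eta\Gamma\le1/4$, by \eqref{4.6}, \eqref{5.1} and \eqref{5.3}. Now \eqref{4.3} gives, for every $w\in X$,
\begin{equation}\label{5.4}
|\mathcal B_w(h,h)-1|\le\frac{41}{400}+\frac14\Big(\frac{21}{20}\Big)^2+\frac1{16}<\frac12 .
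\end{equation}

\textbf{Step 4.} Conclusion. Since $\mathcal B_w$ is symmetric, \eqref{5.4} implies
\[
|\mathcal B_w(h,k)-[h,k]|\le\tfrac12\|h\|_X\|k\|_X\qquad\text{for all }w,h,k\in X.
\]
The identity $[J'(w+h)-J'(w),k]=\int_0^1\mathcal B_{w+sh}(h,k)\,ds$ then gives \eqref{1.2}. In particular, $J'$ is continuous, so it is the Fr\'echet gradient. This proves part 2.

By \eqref{1.2}, the map $w\mapsto w-J'(w)$ is a contraction of $X$ with factor $1/2$. Its unique fixed point $w_{\min}$ is the only critical point of $J$, and it is the global minimizer by \eqref{1.3}. Finally, \eqref{1.2} implies
\begin{equation}\label{5.5}
\|w-\widetilde w\|_X\le2\|J'(w)-J'(\widetilde w)\|_X\qquad\text{for all }w,\widetilde w\in X,
\end{equation}
which completes the proof of part 3.
\end{proof}

\section{The Accuracy of the Minimizer}

From now on we assume (A) and (B). In sections 6 and 7, $C$ and $\delta_0$ denote positive numbers that depend only on $M,R,\Omega,T$ and, where (C) is assumed, on $\sigma$. We call $w\in X$ an \emph{approximate minimizer} of $J$ if $\|J'(w)\|_X\le1$. This condition can be checked during a computation, and $w_{\min}$ satisfies it. The error of $w=(u,m,g)$ up to time $t$ is
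\[
\mathcal E(w,t)=\|(u-u^*)(t)\|_\Omega+\|(m-m^*)(t)\|_\Omega+\|u-u^*\|_{H^{1,0}(Q_t)}+\|m-m^*\|_{H^{1,0}(Q_t)} .
\]

Given $\kappa\in(0,\kappa_1]$, we choose $\lambda$ by the rule
\begin{equation}\label{6.1}
\sqrt{\ell(0)}\,\varphi(0)\,\delta=1,\quad\text{that is,}\quad
\lambda\,\frac{e^{\kappa T}-1}\kappa+\frac{\ln\lambda+\kappa T}2=\Lambda .
\end{equation}
This equation has a unique root. For $\delta\le\delta_0$ the root satisfies $\Lambda/C\le\lambda\le\Lambda/T$, uniformly in $\kappa\in(0,\kappa_1]$. Moreover, $\varphi(t)=\varphi(0)^{\theta_\kappa(t)}$, where
\begin{equation}\label{6.2}
\theta_\kappa(t)=\frac{e^{\kappa(T-t)}-1}{e^{\kappa T}-1}
=e^{-\kappa t}\,\frac{\int_0^{T-t}e^{-\kappa s}ds}{\int_0^Te^{-\kappa s}ds}
\ge e^{-\kappa t}\Big(1-\frac tT\Big)\ge1-\frac tT-\kappa T .
\end{equation}
Put $w^*=(u^*,m^*,G(z^*))\in X$.

\begin{lemma}\label{l6.1}
Let $\delta\le\delta_0$ and $\kappa\le\kappa_1$. Suppose that \eqref{5.1} and \eqref{6.1} hold and that $|z^*-z^0|\le\eta$ a.e. Then $\|J'(w^*)\|_X\le C$, and every approximate minimizer $w=(u,m,g)$ satisfies
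\begin{gather}
\mathcal E(w,t)\le C\Lambda\,\delta^{\theta_\kappa(t)}\qquad\text{for all }t\in[0,T],\label{6.3}\\
\|u-u^*\|_{H^{1,0}(Q_T)}+\|m-m^*\|\le C\Lambda^{-1/4}.\label{6.4}
\end{gather}
\end{lemma}

\begin{proof}
We have $y(w^*)=F(z^*)$, so $|y(w^*)|\le S\le d$. By Lemma \ref{l4.1}, the nonnegative function $\Psi_F$ vanishes at $(y(w^*),z^*)$, and hence so does its gradient. Only the terms of \eqref{4.7} at $t=0$ and $t=T$ contribute to $J'(w^*)$. By the Cauchy--Schwarz inequality and \eqref{6.1},
\[
\|J'(w^*)\|_X^2\le\ell(0)\varphi^2(0)\delta^2+\|\nabla u^*(T)\|_\Omega^2\le1+R^2|\Omega| .
\]
By \eqref{5.5}, the difference $(\widetilde u,\widetilde m,\widetilde g)=w-w^*$ has norm at most $C$ in $X$.

By \eqref{5.2}, $1+M\Gamma\le\lambda^{1/4}$. Hence \eqref{3.8} gives
\[
\|\varphi\nabla\widetilde u\|+\|\varphi\widetilde u\|+E_0(\widetilde u)\le C\lambda^{1/4}.
\]
For $v=\varphi\widetilde u$, estimate \eqref{3.4} and the formula $v(t)=v(T)-\int_t^Tv_t$ yield
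\begin{equation}\label{6.5}
\varphi(t)\|\widetilde u(t)\|_\Omega\le\big(\lambda^{-1/2}+\sqrt{T-t}\big)E_0(\widetilde u).
\end{equation}
The right-hand side of \eqref{3.6} for $(\widetilde m,\widetilde g)$ is at most $Cq^{-2}=C\lambda^{1/2}$. Since $\varphi$ is decreasing, these bounds give
\[
\mathcal E(w,t)\le\frac{C\lambda^{1/4}}{\varphi(t)}=C\lambda^{1/4}\big(\delta\sqrt{\ell(0)}\big)^{\theta_\kappa(t)},
\]
and \eqref{6.3} follows.

Next, divide \eqref{6.5} by $\varphi(t)\ge e^{\lambda(T-t)}$, square and integrate. This gives $\|\widetilde u\|\le2E_0(\widetilde u)/\lambda$. By \eqref{3.4}, \eqref{3.5} and $\varphi\ge1$,
\[
\|\nabla\widetilde u\|\le\sqrt{\ell(0)}\,\|\widetilde u\|+\frac{E_0(\widetilde u)}{2\sqrt\lambda}\le C\lambda^{-1/4}.
\]
Finally, $\|\widetilde m\|\le C\lambda^{-1/4}$ by \eqref{5.3}. This proves \eqref{6.4}.
\end{proof}

Let $J_1$ be the functional \eqref{4.7} with $z^0=0$, $\eta=R$, $\kappa=\kappa_1$ and $\lambda$ from \eqref{6.1}.

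\begin{theorem}\label{t6.2}
Assume \textup{(A)} and \textup{(B)}, and let $\delta\le\delta_0$. Then $J_1$ is well conditioned, and each of its approximate minimizers satisfies \eqref{6.3} with $\kappa=\kappa_1$, as well as \eqref{6.4}.
\end{theorem}

\begin{proof}
We have $|z^*-z^0|\le R=\eta$, and $\lambda\to\infty$ as $\delta\to0$. Apply Theorem \ref{t5.1} and Lemma \ref{l6.1}.
\end{proof}

The exponent $\theta_{\kappa_1}(t)$ deteriorates as $M$ and $R$ grow. We now remove this dependence. Assume (C), and put
\[
\rho=\Lambda^{-1/(4n+4)},\qquad\varsigma=\frac\sigma{4n+4},\qquad
\kappa_2=\frac{\max(8M^2/\varsigma,\ 2C_2)}{\ln\Lambda}.
\]
Let $w_1$ be any approximate minimizer of $J_1$. For $(x,t)\in\Omega\times[0,T]$, take the mean of $z(w_1)$ over the set
\begin{equation}\label{6.6}
\{(x',t')\in Q_T:\ |x'-x|<\rho,\ |t'-t|<\rho\}.
\end{equation}
Let $z^0(x,t)$ be the projection of this mean onto the ball $\{|z|\le R\}$. Let $J_2$ be the functional \eqref{4.7} with this $z^0$, with $\kappa=\kappa_2$, with $\eta=(20c_0^2M\Gamma)^{-1}$ for the corresponding $\Gamma$, and with $\lambda$ from \eqref{6.1}.

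\begin{theorem}\label{t6.3}
Assume \textup{(A)--(C)}, and let $\delta\le\delta_0$. Then $J_2$ is well conditioned. Each of its approximate minimizers $w$ satisfies \eqref{6.4} and
\begin{equation}\label{6.7}
\mathcal E(w,t)\le\delta^{\,1-t/T-C/\ln\ln(1/\delta)}\qquad\text{for all }t\in[0,T].
\end{equation}
\end{theorem}

\begin{proof}
Since $\Omega$ is Lipschitz, the set \eqref{6.6} has measure at least $\rho^{n+1}/C$. The projection does not increase the distance to $z^*(x,t)$. By (C), the Cauchy--Schwarz inequality and \eqref{6.4} for $w_1$, we have everywhere
\[
|z^0-z^*|\le M(2\rho)^\sigma+C\rho^{-(n+1)/2}\Lambda^{-1/4}\le C\big(\Lambda^{-\varsigma}+\Lambda^{-1/8}\big)\le C\Lambda^{-\varsigma}.
\]
For small $\delta$ we have $\kappa_2\le1$. Hence $\Gamma\ge1$, $\eta\le R$ and $\lambda\ge\Lambda/C$. By (A) and (C), the oscillation of $b=H_p(z^0)$ satisfies
\[
\omega\le C\big(\lambda^{-\sigma/3}+\Lambda^{-\varsigma}\big)\le C\Lambda^{-\varsigma}.
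\]
On the other hand, the choice of $\kappa_2$ gives
\[
\Gamma\le20(\ln\Lambda)^{1/2}\Lambda^{\varsigma/2},\qquad\exp[C_2(\kappa_2+1/\kappa_2)]\le e^{C_2}\Lambda^{1/2}.
\]
Thus $\Gamma\Lambda^{-\varsigma}\to0$ as $\delta\to0$. For $\delta\le\delta_0$, all conditions \eqref{5.1} hold and $|z^0-z^*|\le\eta$. So Theorem \ref{t5.1} and Lemma \ref{l6.1} apply. By \eqref{6.2} and \eqref{6.3},
\[
\mathcal E(w,t)\le C\Lambda\,\delta^{1-t/T-\kappa_2T}.
\]
Since $C\Lambda\le\delta^{-1/\ln\Lambda}$ for small $\delta$, this proves \eqref{6.7}.
\end{proof}

The forecast depends on the solution only through the data. Hence Theorem \ref{t6.3} is also a stability estimate: if two solutions obey the bounds in (B) and (C), and their initial values are $\delta$-close, then they differ by at most twice the right-hand side of \eqref{6.7}.

\section{Global Convergence of the Gradient Descent Method}

The set $X$ does not depend on the parameters, although its norm does. We measure the starting point in the unweighted norm
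\[
\|w\|_\circ=\|u\|_U+\|m(0)\|_\Omega+\|g\| .
\]
For an arbitrary $w^0\in X$, consider gradient descent with unit step:
\begin{equation}\label{7.1}
w^{k+1}=w^k-J'(w^k),\qquad k=0,1,\dots
\end{equation}

\begin{theorem}\label{t7.1}
Under the conditions of Theorem \ref{t5.1}, for every $w^0\in X$ and every $k\ge0$,
\begin{equation}\label{7.2}
\|w^k-w_{\min}\|_X\le2^{-k}\|w^0-w_{\min}\|_X,\qquad\|J'(w^k)\|_X\le2^{-k}\|J'(w^0)\|_X .
\end{equation}
Let $J=J_1$ under the conditions of Theorem \ref{t6.2}, or $J=J_2$ under those of Theorem \ref{t6.3}. Then $w^k$ is an approximate minimizer, and so satisfies the error estimates of the corresponding theorem, whenever
\[
k\ge\log_2\frac{C(1+\|w^0-w^*\|_\circ)}\delta .
\]
\end{theorem}

\begin{proof}
The map in \eqref{7.1} is a contraction with factor $1/2$ and fixed point $w_{\min}$, and $J'(w^k)=w^k-w^{k+1}$. This gives \eqref{7.2}. By \eqref{4.4} and \eqref{6.1}, for all $h\in X$,
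\[
\|h\|_X\le C\sqrt{\ell(0)}\,\varphi(0)\|h\|_\circ=C\delta^{-1}\|h\|_\circ .
\]
By \eqref{1.2} and Lemma \ref{l6.1},
\[
\|J'(w^0)\|_X\le\|J'(w^*)\|_X+\tfrac32\|w^0-w^*\|_X\le C\delta^{-1}\big(1+\|w^0-w^*\|_\circ\big).
\]
It remains to use the second estimate in \eqref{7.2}.
\end{proof}

\begin{remark}
Theorem \ref{t7.1} counts iterations, not arithmetic operations. Each evaluation of $J'$ requires the solution of a linear coercive problem, whose bilinear form is the scalar product of $X$. For system \eqref{1.1} and $J=J_1$ we have $b=0$, and the $u$-component of this problem splits into scalar two-point problems in the eigenbasis of $A$. For $J_2$ the problem has variable coefficients. Our results are asymptotic: the values of $\delta_0$ that come out of the proofs are very small, and we report no numerical tests.
\end{remark}

\section{The Exact Order of Accuracy for a Constant Coefficient}

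The computations in \cite{KMT} use a constant $r$. In this case the loss in \eqref{6.7} can be removed, one minimization suffices, and (C) is not needed. Throughout this section we consider \eqref{1.1} with a constant $r\ne0$, and we assume (A), (B) and $|u^*|\le R$. Constants depend only on $r,M,R,\Omega,T$.

We use the Hopf--Cole variables, which were applied to mean field games by Gu\'eant \cite{Gu}:
\[
\Phi=e^{-ru/2},\qquad\Upsilon=m/\Phi .
\]
The pair $(\Phi^*,\Upsilon^*)$ corresponding to $(u^*,m^*)$ takes values in the rectangle
\[
\mathcal Q=\big[e^{-|r|R/2},e^{|r|R/2}\big]\times\big[-Re^{|r|R/2},Re^{|r|R/2}\big].
\]
We claim that $(\Phi^*,\Upsilon^*)\in U\times W$ and that, with the stars omitted,
\begin{equation}\label{8.1}
\Phi_t-A\Phi=\tfrac r2\,\Phi\,\mathcal Km,\qquad\Upsilon_t+A\Upsilon=-\tfrac r2\,\Upsilon\,\mathcal Km,\qquad m=\Phi\Upsilon .
\end{equation}
Since $u$ and $\nabla u$ are bounded, the assertions about $\Phi$ follow from the chain rule, and $\Upsilon\in L_2(0,T;H^1(\Omega))$. For $\psi\in C^1(\overline\Omega)$ we have $\psi/\Phi\in W$ and
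\[
(\nabla m+rm\nabla u)\cdot\nabla(\psi/\Phi)=\nabla\Upsilon\cdot\nabla\psi-\nabla\Phi\cdot\nabla(\Upsilon\psi/\Phi).
\]
Testing \eqref{2.1} with $\psi/\Phi$ therefore gives
\[
\frac d{dt}(\Upsilon,\psi)=-(\nabla\Upsilon,\nabla\psi)-(\Phi_t-A\Phi,\Upsilon\psi/\Phi).
\]
Such functions $\psi$ are dense in $H^1(\Omega)$, so the claim follows.

Fix compactly supported $C^2$ maps $F_1:\mathbb R^3\to\mathbb R^2$ and $F_2:\mathbb R^2\to\mathbb R$ such that
\[
F_1(z)=\tfrac r2(z_1z_3,-z_2z_3)\ \text{ on }\mathcal Q\times[-MR,MR],\qquad F_2(z)=z_1z_2\ \text{ on }\mathcal Q .
\]
Both satisfy \eqref{4.1} with some common $S$ and $L$. Fix $\beta\ge1$, and then $\mu\ge1$, so that
\begin{equation}\label{8.2}
(5c_0L)^2\Big(\frac{M^2}{\beta^2}+\frac{2(1+\beta^2)}\mu\Big)\le\frac14 .
\end{equation}
Choose the parameters of the CWF by
\begin{equation}\label{8.3}
\sqrt\lambda\,e^{\lambda T}\delta=1,\qquad\kappa=\mu/\lambda .
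\end{equation}
For $\delta\le\delta_0$ we have $\Lambda/C\le\lambda\le\Lambda/T$ and $\lambda\ge\mu\max(1,T)$. Consequently,
\begin{equation}\label{8.4}
\ell(0)-\lambda\le2\mu T,\qquad e^{\lambda(T-t)}\le\varphi(t)\le Ce^{\lambda(T-t)} .
\end{equation}

Truncate $u_0$ and $m_0$ to $[-R,R]$, and put $\Phi_0=e^{-ru_0/2}$ and $\Upsilon_0=m_0/\Phi_0$. These functions differ from $\Phi^*(0)$ and $\Upsilon^*(0)$ by at most $C\delta$ in $L_2(\Omega)$. With $(\cdot)_+$ denoting the positive part, let
\[
B_0=(\ell(0)-A)_+^{1/2},\qquad B_T=(A-\lambda)_+^{1/2}.
\]
Let $X_0$ consist of the triples $w=(\Phi,\Upsilon,m)\in U\times W\times L_2(Q_T)$ for which
\[
Pw:=(\Phi_t-A\Phi,\ \Upsilon_t+A\Upsilon)\in L_2(Q_T)^2 .
\]
Define
\begin{align*}
\|w\|_{X_0}^2={}&\|\varphi Pw\|^2+\beta^2\|\varphi m\|^2+\|B_T\Phi(T)\|_\Omega^2+\varphi^2(0)\big(\|B_0\Phi(0)\|_\Omega^2+\|\Upsilon(0)\|_\Omega^2\big),\\
\mathcal I(w)={}&\int_{Q_T}\Big[\Psi_{F_1}\big(Pw,(\Phi,\Upsilon,\mathcal Km)\big)+\beta^2\Psi_{F_2}\big(m,(\Phi,\Upsilon)\big)\Big]\varphi^2\,dxdt\\
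&+\tfrac12\|B_T\Phi(T)\|_\Omega^2+\tfrac12\varphi^2(0)\big(\|B_0(\Phi(0)-\Phi_0)\|_\Omega^2+\|\Upsilon(0)-\Upsilon_0\|_\Omega^2\big).
\end{align*}
To obtain a forecast from $w$, project $(\Phi,\Upsilon)$ pointwise onto $\mathcal Q$. With the projected values, put $u_w=-(2/r)\ln\Phi$ and $m_w=\Phi\Upsilon$.

\begin{theorem}\label{t8.1}
Consider \eqref{1.1} with a constant $r\ne0$. Assume \textup{(A)}, \textup{(B)} and $|u^*|\le R$, and let $\delta\le\delta_0$. Then $X_0$ is a Hilbert space and $\mathcal I$ is well conditioned. If $\|\mathcal I'(w)\|_{X_0}\le\lambda^{-1/2}$, then
\begin{equation}\label{8.5}
\|(u_w-u^*)(t)\|_\Omega+\|(m_w-m^*)(t)\|_\Omega\le C\,\delta^{1-t/T}\Lambda^{-t/(2T)}\qquad\text{for all }t\in[0,T].
\end{equation}
From any starting point independent of $\delta$, gradient descent with unit step finds such a $w$ in $O(\Lambda)$ steps.
\end{theorem}

\begin{proof}
\textbf{Step 1.} Convexity. Let $h=(\Phi,\Upsilon,m)\in X_0$ and $v=\varphi\Phi$. By the spectral theorem, the sum of the boundary terms in \eqref{3.3} and $\|B_0v(0)\|_\Omega^2+\|B_Tv(T)\|_\Omega^2$ is nonnegative. Since $\kappa\ell\ge\mu$, we get
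\[
\|v_t\|^2+\|(A-\ell)v\|^2+\mu\|v\|^2\le\|h\|_{X_0}^2 .
\]
Next, since $\ell\ge\lambda\ge1$,
\[
\frac d{dt}\big(\varphi^2\|\Upsilon\|_\Omega^2\big)\le\varphi^2\big(\|\Upsilon_t+A\Upsilon\|_\Omega^2-\lambda\|\Upsilon\|_\Omega^2\big).
\]
The first estimate and the isomorphism recalled in section 2 show that $X_0$ is complete. The two estimates and $\lambda\ge\mu$ also give
\begin{equation}\label{8.6}
\|\varphi\Phi\|^2+\|\varphi\Upsilon\|^2\le\frac2\mu\|h\|_{X_0}^2,\qquad
\max_t\varphi(t)\big(\|\Phi(t)\|_\Omega+\|\Upsilon(t)\|_\Omega\big)\le C\|h\|_{X_0}.
\end{equation}
By \eqref{4.3}, the second derivative of $\mathcal I$ at any point in the direction $h$ differs from $\|h\|_{X_0}^2$ by at most
\[
\tfrac14\|h\|_{X_0}^2+(5c_0L)^2\Big[(1+\beta^2)\big(\|\varphi\Phi\|^2+\|\varphi\Upsilon\|^2\big)+M^2\|\varphi m\|^2\Big].
\]
By \eqref{8.2} and \eqref{8.6}, this is at most $\frac12\|h\|_{X_0}^2$. Steps 2 and 4 of the proof of Theorem \ref{t5.1} now show that $\mathcal I$ is well conditioned and has a unique minimizer $w_{\min}$.

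\textbf{Step 2.} A comparison element. Let $\Pi_1,\Pi_2,\Pi_3$ be the spectral projections of $A$ onto $[0,\lambda]$, $(\lambda,\ell(0)]$ and $(\ell(0),\infty)$. Put $\phi_0=\Phi_0-\Phi^*(0)$ and
\[
\phi(t)=e^{tA}\Pi_1\phi_0-e^{-(T-t)A}\Pi_3\Phi^*(T),\qquad\widetilde w=(\Phi^*+\phi,\ \Upsilon^*,\ m^*).
\]
Then $\phi\in U$, because $\Phi^*(T)\in H^1(\Omega)$, and $\phi_t=A\phi$. By \eqref{8.3} and the bound on $\nabla\Phi^*$,
\begin{equation}\label{8.7}
e^{\lambda T}\|\phi_0\|_\Omega+\|(1-\Pi_1)\Phi^*(T)\|_\Omega\le C\lambda^{-1/2}.
\end{equation}
Together with \eqref{8.4}, this gives $\varphi(t)\|\phi(t)\|_\Omega\le C\lambda^{-1/2}$ for all $t$.

By \eqref{8.1}, $P\widetilde w=F_1(\Phi^*,\Upsilon^*,\mathcal Km^*)$ and $m^*=F_2(\Phi^*,\Upsilon^*)$. Both are bounded by $S$. By Lemma \ref{l4.1} and the Lipschitz continuity of $F_1$ and $F_2$, the integral in $\mathcal I(\widetilde w)$ is at most $C\|\varphi\phi\|^2\le C/\lambda$. Further, $B_0\Pi_3=0$ and $B_T\Pi_1=0$, so
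\[
B_0\big(\Phi^*(0)+\phi(0)-\Phi_0\big)=-B_0\Pi_2\phi_0,\qquad
B_T\big(\Phi^*(T)+\phi(T)\big)=B_T\Pi_2\Phi^*(T).
\]
The operators $B_0\Pi_2$ and $B_T\Pi_2$ have norms at most $\sqrt{2\mu T}$, by \eqref{8.4}. Using \eqref{8.7} and $\varphi(0)\delta\le C\lambda^{-1/2}$, we conclude that $\mathcal I(\widetilde w)\le C/\lambda$.

\textbf{Step 3.} The error. Since $\mathcal I\ge0$, estimate \eqref{1.3} at $w_{\min}$ gives $\|\widetilde w-w_{\min}\|_{X_0}^2\le4\mathcal I(\widetilde w)\le C/\lambda$. Also $\|w-w_{\min}\|_{X_0}\le2\lambda^{-1/2}$, as in \eqref{5.5}. Apply \eqref{8.6} to $h=w-\widetilde w$ and add the bound for $\phi$:
\[
\|(\Phi-\Phi^*)(t)\|_\Omega+\|(\Upsilon-\Upsilon^*)(t)\|_\Omega\le C\lambda^{-1/2}e^{-\lambda(T-t)}=C\delta^{1-t/T}\lambda^{-t/(2T)} .
\]
The pointwise map $(\Phi,\Upsilon)\mapsto(u_w,m_w)$ is Lipschitz and sends $(\Phi^*,\Upsilon^*)$ to $(u^*,m^*)$. This proves \eqref{8.5}.

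Finally, for a fixed $w^0$ we have $\mathcal I(w^0)=O(\lambda e^{2\lambda T})=O(\delta^{-2})$. By \eqref{1.2} and \eqref{1.3},
\[
\|\mathcal I'(w^0)\|_{X_0}\le\tfrac32\|w^0-w_{\min}\|_{X_0}\le3\,\mathcal I(w^0)^{1/2}=O(1/\delta).
\]
As in \eqref{7.2}, each step at least halves the norm of the gradient. So $O(\Lambda)$ steps suffice.
\end{proof}

\section{Sharpness of the Error Estimates}

Take $\Omega=(-1,1)^n$, $r\equiv-1$ and $K\equiv1$ in \eqref{1.1}. For $n=1$ this is a test model of \cite{KMT}. One solution is $(\bar u,\bar m)=(-t,2^{-n})$. For another solution $(u,m)$, put
\[
\mathcal D(t)=\min\big\{\|(u-\bar u)(t)\|_\Omega,\ \|(m-\bar m)(t)\|_\Omega\big\}.
\]
All solutions in the next theorem are smooth and satisfy the zero Neumann conditions, and each $m(t)$ is a positive probability density.

\begin{theorem}\label{t9.1}
For the above model, the following holds with constants independent of $\delta$ and $t$.
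\begin{enumerate}
\item Let $s\ge2$ be an integer. For every sufficiently small $\delta$ there is a solution such that
\begin{gather*}
\|(u-\bar u,m-\bar m)\|_{C^s(\overline Q_T)}\le1,\qquad\|(u-\bar u,m-\bar m)(0)\|_{H^s(\Omega)}<\delta,\\
\mathcal D(t)\ge\delta^{1-t/T}e^{-C\sqrt\Lambda}\quad\text{for all }t\in[0,T].
\end{gather*}
\item For every $\delta$ in a certain sequence tending to zero there is a solution such that
\begin{gather*}
|u-\bar u|+|\nabla u|+|m-\bar m|\le1,\qquad\|(u-\bar u,m-\bar m)(0)\|_\Omega\le\delta,\\
\mathcal D(t)\ge C^{-1}\delta^{1-t/T}\Lambda^{-t/(2T)}\quad\text{for all }t\in[0,T].
\end{gather*}
\end{enumerate}
\end{theorem}

\begin{proof}
Let $k\ge1$ be an integer, $a=\pi^2k^2$ and $0<\varepsilon\le e^{-aT}/2$. Put
\[
\Phi=1+\varepsilon e^{at}\cos(\pi kx_1),\qquad u=-t+2\ln\Phi,\qquad m=2^{-n}\Phi .
\]
Then $\Phi\ge1/2$, $\Phi_t+\Delta\Phi=0$ and $\int_\Omega m\,dx=1$, and the Neumann conditions hold. Moreover,
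\begin{gather*}
u_t+\Delta u+\tfrac12|\nabla u|^2+1=2(\Phi_t+\Delta\Phi)/\Phi=0,\\
m_t-\Delta m+\dv(m\nabla u)=2^{-n}(\Phi_t+\Delta\Phi)=0 .
\end{gather*}
So $(u,m)$ solves \eqref{1.1}. Since $|\Phi-1|\le1/2$, we have $\mathcal D(t)\ge\varepsilon e^{at}/C$.

For part 1, take the largest $k$ with $aT\le\Lambda$, and let $\varepsilon=\delta a^{-s-1}$. Then
\[
\|\Phi-1\|_{C^s(\overline Q_T)}\le C/a,\qquad\|\Phi(0)-1\|_{C^s(\overline\Omega)}\le C\delta/a,
\]
and $\ln\Phi$ obeys bounds of the same form. This gives both upper estimates for small $\delta$. The lower estimate follows from $\Lambda/T-C\sqrt\Lambda\le a\le\Lambda/T$.

For part 2, take $\delta=a^{-1/2}e^{-aT}$ for $k=1,2,\dots$, and let $\varepsilon=\varepsilon_0\delta$. Then $|\Phi-1|\le\varepsilon_0$, $|\nabla\Phi|\le\varepsilon_0$ and $|\Phi(0)-1|\le\varepsilon_0\delta$. So the upper estimates hold for a small $\varepsilon_0=\varepsilon_0(n)$. Finally, $\varepsilon e^{at}=\varepsilon_0\delta^{1-t/T}a^{-t/(2T)}$ and $a\le\Lambda/T$.
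\end{proof}

In each part, the data $(u_0,m_0)=(0,2^{-n})$ are within $\delta$ of the initial values of both solutions. Whatever forecast is computed from these data, its error in each component at time $t$ is at least $\mathcal D(t)/2$ for one of the two. For suitable fixed $M$ and $R$, both solutions in part 1 satisfy the assumptions of Theorem \ref{t6.3}, and both solutions in part 2 satisfy those of Theorem \ref{t8.1}. Hence the exponent $1-t/T$ in \eqref{6.7} cannot be increased, even under an a priori bound on any fixed number of derivatives. Likewise, the right-hand side of \eqref{8.5} cannot be replaced by a function of smaller order as $\delta\to0$.

\begin{remark}\label{r9.2}
Take $s=k_n$ in part 1. For a large fixed $R$, both solutions satisfy the hypotheses of \cite[Theorem 6.1]{KMT} with the same data. That theorem would give $\|m-\bar m\|_{L_2(Q_{\gamma T})}=O(\sqrt\delta)$. If $\gamma>1/2$, choose $\gamma'\in(1/2,\gamma)$ and integrate over $(\gamma'T,\gamma T)$ to get
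\[
\|m-\bar m\|_{L_2(Q_{\gamma T})}\ge\sqrt{(\gamma-\gamma')T}\,\delta^{1-\gamma'}e^{-C\sqrt\Lambda},
\]
a contradiction. The proof in \cite{KMT} uses, in its notation, the inequality $\exp[-(T(1-\gamma)+c)^{\lambda(\delta)}]\le C\delta$. For small $\delta$ this is incompatible with the bound $\exp[3(T+c)^{\lambda(\delta)}]\le1/\delta$ used in the same proof. The strong convexity theorem of \cite{KMT} does not depend on this step.
\end{remark}

\end{document}
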